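# Post-Decision State Learning with a Constant Step Size: Near-Optimal Convergence Time for Power–Delay Scheduling over an I.I.D. Fading Channel

Claude

*Autonomous unpublished manuscript*

***Abstract*—Post-decision state learning lets a transmitter trade power against delay without knowing the traffic or fading statistics, but its known guarantees are asymptotic. We determine, up to logarithmic factors, how fast this problem can be learned. We treat a single user with i.i.d. inputs who can send up to $M$ packets per slot, each at marginal power at most $\bar p$, and who receives at most $M/2$. Let $\lambda$ be the price of delay, $\beta$ the optimal average cost and $H=\lceil\bar p/\lambda\rceil$. We run the post-decision recursion on all backlog levels with a small constant step size $\alpha$ and a slight random scaling of the power function. After $O((H/\alpha)\log(H/\alpha))$ slots, its expected average cost exceeds $\beta$ by $O(\sqrt\alpha\log(H/\alpha))(\beta+\lambda M)$. The constants are absolute, so the same step size serves every input law in the model. The resulting convergence time is minimax optimal up to logarithmic factors. Without the random scaling, the guarantee is false. With a slowly updated Lagrange multiplier, the algorithm also approximately solves the delay constrained problem in the long run.**

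***Index Terms*—Energy Efficient Scheduling, Post-Decision State, Stochastic Approximation, Convergence Time**

## I. Introduction

A wireless transmitter can save energy by waiting. Power is a convex function of rate, so it pays to spread a burst over several slots. The channel fades, so it pays to postpone packets until the gain is high. Both savings are bought with queueing delay [1], and the best compromise depends on statistics that the transmitter seldom knows.

Salodkar, Bhorkar, Karandikar and Borkar [2] proposed to learn this compromise on-line. They wrote the dynamic programming equation in terms of the backlog left after a transmission, the *post-decision state*. The expectation then stands outside the minimization and can be replaced by a running average. They gave an asymptotic analysis for vanishing step sizes, and closed by asking how the structure of the problem could be used to shorten the convergence time.

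The question matters because sessions are finite and statistics change. A scheduler that is to keep adapting needs a step size that stays positive. One would like to know how large this step may be, what it costs, and whether a different method could learn faster. We answer these questions for a single user with bounded i.i.d. inputs.

### A. Related Work

The algorithms closest to ours are those of Mastronarde and van der Schaar [3] and Fu and van der Schaar [4]. They observed that one sample of the arrivals and the channel can update all backlog levels at once, and [4] also maintains the convexity of the estimate. We use both ideas. Learning the slopes of a value function is likewise established for storage problems [5]. The convergence results in these works are asymptotic. See [6] for a recent application of post-decision learning.

Neely [7] obtains near-optimal convergence times for a drift-based scheduler. His target is the least power needed for stability, approached with a backlog of optimal order. It is not the optimal cost at a given price of delay.

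Finite-time results exist for general Markov decision processes, but they have two drawbacks here.

1) Bounds for constant step size stochastic approximation, such as [8], control the error in the value function. They require the step size to decrease polynomially with the effective horizon.
2) Sample complexity bounds measure error against the range of the one-slot cost. In our model this range is of order $\lambda MH$, while the optimal cost can be of order $\lambda M$. For relative accuracy $\tau$, the optimal general bound with a simulator [9] then gives order $H^3/\tau^2$ samples per state–action pair.

Recent work on exogenous inputs [10], [11], [12] reduces or removes the dependence on the number of controlled states. It gives additive regret bounds in an episodic setting. In inventory theory, [13] gives distribution-free relative error bounds with sample sizes polynomial in the horizon, and [14] gives horizon-free additive bounds for base-stock classes. Both concern off-line optimization from a given sample.

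### B. Our Contributions

For the model of Section II, we show that post-decision learning attains the best possible convergence time, up to logarithms. An excess cost of $\tau(\beta+\lambda M)$ needs only a step size of order $\tau^2/\log^2(H/\tau)$ and a time of order $H\log^3(H/\tau)/\tau^2$ (Theorem 1). Neither quantity depends on the input law, the number of channel states or the peak rate $M$. In the worst case every algorithm needs time of order $H/\tau^2$ (Theorem 3). Theorem 2 gives a long-run guarantee under an average delay constraint.

We add one ingredient to the schemes of [2]–[4]. In each slot the power function is multiplied by a random factor close to one, which we call the *dither*. Without it, for every small step size there is a channel, with $H$ of order $1/\alpha$, on which the scheduler loses a fixed fraction of the optimal cost (Theorem 4).

The proof does not pass through a uniform bound on the value function error. We measure the table of marginal values by its relative entropy from the optimal table. A Bellman update is a merge of two sorted lists, and a merge dissipates relative entropy. The dither lets us charge the scheduler's mistakes to this dissipation, whatever the actual backlog is. Hence no mixing or exploration argument is needed.

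Sorted marginal values go back at least to [15]. Our use of them is inspired by entropy estimates for monotone difference schemes [16]. Random perturbation of a greedy rule is familiar from on-line learning [17].

Sections II and III give the model and the objectives. Section IV puts the post-decision recursion in marginal form, and Section V presents the algorithm. Section VI states the results and Section VII concludes. The proofs are in the Appendix.

## II. System Model

Time is slotted and the buffer is unlimited. Let $Y_{n-1}$ be the backlog left at the end of slot $n-1$. In slot $n$, $A_n$ packets arrive, so that $Q_n=Y_{n-1}+A_n$ are present. The transmitter sends an integer number $U_n\le\min\{Q_n,M\}$ of them, leaving

$$Y_n=Y_{n-1}+A_n-U_n. \tag{1}$$

The channel in slot $n$ is described by a list $c_n$ of marginal powers. Sending $u$ packets costs

$$P_n(u)=\sum_{v=1}^{u}c_n(v).$$

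The pair $(A_n,c_n)$ is observed before $U_n$ is chosen.

*Assumption 1:* The pairs $(A_n,c_n)$ are i.i.d., $A_n$ is an integer, and

$$0\le A_n\le M/2,\qquad 0\le c_n(1)\le\dots\le c_n(M)\le\bar p. \tag{2}$$

The transmitter knows $M$ and $\bar p>0$, but not the law of $(A_n,c_n)$. This law need not be discrete, and $A_n$ may depend on $c_n$.

The usual power function $(2^{\nu u}-1)/X_n$, with $\nu>0$, is covered when the gain $X_n$ is bounded away from zero. Outages and peak power limits are covered if a packet may be discarded at penalty $\bar p$. In that case one caps the marginal costs at $\bar p$ and counts discarded packets in $U_n$.

## III. Problem Description

### A. The Constrained Problem

For a causal policy, let

$$\bar P_T=\frac1T\,\mathbf E\sum_{n=1}^TP_n(U_n),\qquad \bar Y_T=\frac1T\,\mathbf E\sum_{n=1}^TY_{n-1}.$$

By Little's law, a constraint on the average backlog is a constraint on the average delay. Using $Q_n$ instead, as in [2], only adds the constant $\mathbf EA_n$. Let $P^*(\delta)$ be the infimum of $\limsup_T\bar P_T$ over policies that start empty and satisfy $\limsup_T\bar Y_T\le\delta$. These policies may be randomized and may use the input law.

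### B. The Lagrangian Problem

For a Lagrange multiplier $\lambda>0$, the cost of slot $n$ is $P_n(U_n)+\lambda Y_{n-1}$. Let

$$\beta(\lambda)=\inf\ \liminf_{T\to\infty}\,(\bar P_T+\lambda\bar Y_T),$$

where the infimum is over all causal policies that start empty. Clearly

$$\beta(\lambda)\le P^*(\delta)+\lambda\delta\qquad\text{for all }\delta\ge0. \tag{3}$$

Holding a packet for $\bar p/\lambda$ slots costs as much as the most expensive transmission. This ratio is the natural horizon of the problem.

We allow the multiplier to range over an interval $[\lambda^-,\lambda^+]$ with $\lambda^->0$, and put

$$H=\lceil\bar p/\lambda^-\rceil,\qquad B=MH,\qquad R=H(1+2\lambda^+/\lambda^-).$$

For a fixed multiplier we take $\lambda^-=\lambda^+=\lambda$, so that $R=3H$.

## IV. Post-Decision State Framework

We store a convex post-decision value function $V$ through its increments:

$$V(y)=\sum_{k=1}^ym(k),\qquad m(1)\le\dots\le m(B).$$

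We call $m$ a *table*. Given an input $\xi=(A,c)$ with power function $P$, merge the lists $m$ and $c$ into one sorted list $w$. With $m(0)=c(0)=0$,

$$w(i)=\min_u\max\{c(u),m(i-u)\},\qquad \min_u\,[P(u)+V(q-u)]=\sum_{i=1}^qw(i). \tag{4}$$

Here $u$ ranges over the values for which the terms are defined. In words, each packet is either sent or held, and the $q$ cheapest options are used.

The one-sample Bellman update of $V$ is the function $y\mapsto\lambda y+\min_u[P(u)+V(y+A-u)]$. By (4), its increments are

$$(S_\xi m)(k)=\lambda+w(k+A). \tag{5}$$

The offset used in relative value iteration disappears on taking increments.

Let $\mathcal M$ be the convex set of tables that satisfy

$$\lambda^-\lceil k/M\rceil\le m(k)\le\bar p+\lambda^+\lceil 2k/M\rceil,\qquad 1\le k\le B. \tag{6}$$

From (4),

$$m((i-M)^+)\le w(i)\le\max\{\bar p,\,m((i-M)^+)\}. \tag{7}$$

Since $k-M\le k+A-M\le k-M/2$, the map $S_\xi$ takes $\mathcal M$ into itself for every input obeying (2) and every $\lambda\in[\lambda^-,\lambda^+]$. All entries of a table in $\mathcal M$ lie in $[\lambda^-,\lambda^-R]$, and its last entry is at least $\bar p$.

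## V. On-Line Algorithm

Fix a step size $\alpha\in(0,1)$ and set

$$\gamma=\sqrt\alpha,\qquad J=\lceil\log_2(R/\gamma)\rceil,\qquad L=\ln(R/\alpha),\qquad \varepsilon=\sqrt\alpha\,L.$$

Let $Z_n$ be i.i.d. integers in $[-J,J]$, independent of the inputs, with $\Pr(Z_n=z)$ proportional to $2^{-|z|}$. The dithered list is

$$\tilde c_n=e^{\gamma(Z_n-J)}c_n, \tag{8}$$

and $\tilde P_n$ is its power function. Note that $\tilde c_n$ also obeys (2). The dither is used only in the computation, and the transmitter pays the true power.

Let $\eta\ge0$ be the step size of the multiplier, and let $\Pi$ be the projection onto $[\lambda^-,\lambda^+]$.

> Choose any $m_0\in\mathcal M$ and $\lambda_0\in[\lambda^-,\lambda^+]$, and let $Y_0\le B$.
>
> **for** $n=1,2,\dots$ **do**
> 1. Observe $(A_n,c_n)$, draw $Z_n$, and put $\xi_n=(A_n,\tilde c_n)$.
> 2. Send the largest $u$ that minimizes $\tilde P_n(u)+V_{n-1}(Q_n-u)$ subject to $0\le u\le M$ and $0\le Q_n-u\le B$.
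> 3. Set $m_n=(1-\alpha)m_{n-1}+\alpha S_{\xi_n}m_{n-1}$, using $\lambda_{n-1}$ in (5).
> 4. Set $\lambda_n=\Pi[\lambda_{n-1}+\eta(Y_{n-1}-\delta)]$.
>
> **end for**
>
> Algorithm 1: Dithered Post-Decision Learning

*Remark 1:* One merge suffices for steps 2 and 3, so a slot takes $O(MH)$ operations. No samples or estimated probabilities are stored. With a fixed multiplier, step 4 does nothing.

## VI. Performance Results

Assumption 1 is in force throughout. We write $C$ for a sufficiently large absolute constant.

*Theorem 1:* Fix $\lambda>0$ and write $\beta=\beta(\lambda)$. Suppose that $\varepsilon=\sqrt\alpha\ln(3H/\alpha)\le1/8$. For every $m_0\in\mathcal M$, every $Y_0\le B$, and all integers

$$n\ge\frac{7H}{\alpha}\ln\frac{3H}{\alpha},\qquad T\ge\frac H\alpha,$$

Algorithm 1 satisfies

$$\frac1T\,\mathbf E\sum_{i=n+1}^{n+T}\big[P_i(U_i)+\lambda Y_{i-1}\big]\le\beta+C\varepsilon(\beta+\lambda M). \tag{9}$$

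*Remark 2:* If $\beta\ge\lambda M$, the right side is at most $(1+2C\varepsilon)\beta$. This is so whenever the optimal mean backlog is at least one slot of peak service.

*Remark 3:* The conditions $m\in\mathcal M$ and $Y\le B$ are preserved by any input sequence obeying (2). Theorem 1 therefore applies afresh from any fixed time after which the inputs are i.i.d. and independent of the past. The algorithm recovers from a change of statistics without having to detect it.

*Theorem 2:* Let $\eta>0$ and $\varepsilon\le1/8$, and suppose that $\delta_\varepsilon=\delta-C\varepsilon(\delta+M)\ge0$. Then Algorithm 1 satisfies

$$\limsup_T\bar P_T\le(1+C\varepsilon)\big(P^*(\delta_\varepsilon)+\lambda^-\delta\big)+K\eta,$$

$$\limsup_T\bar Y_T\le\delta+C\bar pM/\lambda^++K\eta.$$

The constant $K$ depends on $M,\bar p,\lambda^-,\lambda^+,\alpha$ and $\delta$, but not on the input law.

The endpoints $\lambda^-$ and $\lambda^+$ enter $\varepsilon$ only through a logarithm. The two error terms that contain them can thus be made small at little cost.

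*Theorem 3:* Let $M=2$ and $\bar p=\lambda H$ with $H\ge4$ an integer, and let $T\ge10^6H$. For every causal scheduler that is not given the input law, there is a law satisfying Assumption 1 under which its expected average cost over slots $T+1,\dots,2T$ is at least

$$\beta+\frac1{1200}\sqrt{\frac HT}\,(\beta+\lambda M).$$

For comparison, take $\alpha=7H(\ln T)/T$ in Theorem 1, with $T$ large enough that $\varepsilon\le1/8$. The excess cost over the same slots is then $O(\sqrt{H/T}\,\ln^{3/2}T)(\beta+\lambda M)$. The two bounds differ only by the logarithmic factor.

*Theorem 4:* Let $0<\alpha\le1/2$, $M=2$ and $\bar p=\lambda H$, where $H\ge2/\alpha$ is a multiple of 16. Run Algorithm 1 with fixed $\lambda$ and no dither, that is, with $\tilde c_n=c_n$. There is a law satisfying Assumption 1 for which $\beta\le\lambda$ and

$$\liminf_T\,(\bar P_T+\lambda\bar Y_T)\ge(1+1/1280)\lambda.$$

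When $H$ is of order $1/\alpha$, the dithered algorithm loses only $O(\sqrt\alpha\ln(1/\alpha))\lambda$ on the same channel as $\alpha\to0$.

## VII. Conclusions and Discussions

For a single user with bounded i.i.d. inputs and a fixed price of delay, the worst-case time needed to learn to accuracy $\tau(\beta+\lambda M)$ is $H/\tau^2$, up to logarithms. A running average of post-decision values attains this time, provided that all backlog levels are updated and the power function is dithered. The step size is set by the desired accuracy and depends only logarithmically on the horizon.

We have not optimized the constants, which are too large for numerical design. We also make no claim that the multiplier in Theorem 2 adapts at the best rate. It is open whether the factor $\ln H$ and the term $\lambda M$ can be removed. Markov fading and several users need further ideas, since Lemma 2 uses independence across slots and the merge (4) is specific to one queue.

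## APPENDIX

We prove Theorems 1 and 2 through five lemmas, and then prove Theorems 3 and 4.

In the lemmas, $\lambda\in[\lambda^-,\lambda^+]$ is fixed, $\xi=(A,\tilde c)$ is a dithered input, and $\mathbf E$ averages over $\xi$. We write

$$G=\beta(\lambda)+\lambda M.$$

Since $R\ge3$, the hypothesis $\varepsilon\le1/8$ gives $\gamma\le\varepsilon\le1/8$, $1+\ln R\le L$ and $J\le3L/2$. Formulas (4), (5) and (7) also apply to infinite nondecreasing sequences.

*Lemma 1:* There is a nondecreasing sequence $m^*=m^*_\lambda$ with $m^*=\mathbf ES_\xi m^*$ and the following properties.

(a) Its first $B$ entries form a table in $\mathcal M$.

(b) For some $\tilde\beta\le\beta(\lambda)$, the function $V^*(y)=\sum_{k\le y}m^*(k)$ satisfies

$$\lambda y+\mathbf E\min_u\,[\tilde P(u)+V^*(y+A-u)]=\tilde\beta+V^*(y),\qquad y\ge0. \tag{10}$$

(c) $m^*(k+j)\le m^*(k)+m^*(j)$ for all $k,j\ge0$.

(d) If $\lambda\le\lambda'$, then $m^*_\lambda\le m^*_{\lambda'}\le(\lambda'/\lambda)m^*_\lambda$.

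*Proof:* Let $m^0=0$ and $m^{h+1}=\mathbf ES_\xi m^h$. The map $S_\xi$ is monotone and preserves the upper bound in (6) for all $k\ge1$. Hence $m^h$ increases to a finite limit $m^*$, which is a fixed point by bounded convergence. By (7), $m^*(k)\ge\lambda+m^*((k-M)^+)$. This gives the lower bound in (6), and so (a).

Let $w^*$ be the merge of $m^*$ and $\tilde c$, and put $\tilde\beta=\mathbf E\sum_{i\le A}w^*(i)$. Then (10) follows from (4) and the fixed point equation.

By backward induction, the optimal $h$-slot cost of the dithered problem, as a function of the initial backlog, has increments $m^h$. Its value at zero is $\sum_{g<h}\mathbf E\sum_{i\le A}w^g(i)$, where $w^g$ is the merge of $m^g$ and $\tilde c$. Divided by $h$, this tends to $\tilde\beta$. Since $\tilde c\le c$, we get $\tilde\beta\le\beta(\lambda)$.

If $m^h$ is subadditive, then (4) gives $w^h(i+j)\le w^h(i)+m^h(j)$. Therefore

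$$m^{h+1}(k+j)\le m^{h+1}(k)+m^h(j)\le m^{h+1}(k)+m^{h+1}(j),$$

and (c) follows by induction. Part (d) also follows by induction, because multiplying $m$ by $t\ge1$ multiplies $w$ by at most $t$. ■

Since $m^*(B)\ge\bar p$, truncating $m^*$ to $B$ entries leaves the first $B+M$ entries of $w^*$ unchanged. For the same reason, the largest minimizer $u^*(y,\xi)$ in (10) keeps the backlog in $\{0,\dots,B\}$. The resulting finite chain has a stationary distribution $\pi$. By (10), its mean dithered cost under $\pi$ is $\tilde\beta$.

For $a>0$ and $b\ge0$, define

$$\Phi(a,b)=b\ln\frac ba-b+a=\int_a^b\frac{b-s}{s}\,ds\ \ge0,$$

and let $\Phi(0,0)=0$. This function is jointly convex. We measure the error of a table by

$$F(m)=\sum_{k=1}^B\Phi(m(k),m^*(k)).$$

The next lemma bounds the sampling noise of the whole table by the cost of a single slot, up to a logarithm.

*Lemma 2:* $\displaystyle\sum_{k=1}^B\mathbf E\,\Phi\big(m^*(k),(S_\xi m^*)(k)\big)\le G\ln R.$

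*Proof:* For $t\ge0$, let

$$N(t)=\sum_{k\ge1}\Big\{\mathbf E\,(w^*(k+A)-t)^+-(m^*(k)-\lambda-t)^+\Big\}.$$

Since $\mathbf Ew^*(k+A)=m^*(k)-\lambda$, every term is nonnegative by Jensen's inequality. Let $k_t$ be the number of entries of $m^*$ that are at most $t$. It is finite because $m^*(k)\ge\lambda k/M$. For $k>k_t+M$, (7) gives $w^*(k+A)>t$, so the $k$th term vanishes.

Put $V_t(y)=\sum_{k\le y}(m^*(k)-t)^+$. The list $w^*$ contains the cheapest options, so every feasible $u$ satisfies

$$\tilde P(u)+V_t(y+A-u)\ge\sum_{i\le y+A}(w^*(i)-t)^+\ge\sum_{k\le y}(w^*(k+A)-t)^+.$$

Take $y=k_t+M+x$ with $0\le x\le B$, and use the action $u=u^*(x,\xi)$. Let $x'=x+A-u$. Note that

$$(m^*(k)-t)^+-(m^*(k)-\lambda-t)^+\le\lambda\mathbf 1\{k>k_t\}.$$

It follows that

$$\mathbf E\big[\tilde P(u)+V_t(k_t+M+x')\big]-V_t(k_t+M+x)\ge N(t)-\lambda(M+x).$$

Average over $x\sim\pi$. The $V_t$ terms cancel, and we obtain $N(t)\le\tilde\beta+\lambda M\le G$.

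For $k\le B$, the numbers $b=m^*(k)$ and $b'=(S_\xi m^*)(k)$ lie in $[\lambda,\lambda^-R]$, and $\mathbf Eb'=b$. Taylor's formula for $x\ln x$ gives

$$\mathbf E\,\Phi(b,b')=\int_\lambda^{\lambda^-R}\big\{\mathbf E(b'-s)^+-(b-s)^+\big\}\frac{ds}s.$$

The sum over $k$ of the expression in braces is at most $N(s-\lambda)\le G$. ■

*Lemma 3:* For $m\in\mathcal M$,

$$\mathbf EF\big((1-\alpha)m+\alpha S_\xi m\big)\le(1-\alpha)F(m)+\alpha\,\mathbf E\sum_{k=1}^B\Phi\big((S_\xi m)(k),(S_\xi m^*)(k)\big)+116\,\alpha^2LG.$$

*Proof:* Let $a,a',b,b'$ be the $k$th entries of $m$, $S_\xi m$, $m^*$ and $S_\xi m^*$. The ratio of any two of them is at most $R$. Put $d=b'-b$ and $\hat a=(1-\alpha)a+\alpha a'$. Define $\rho_k$ by

$$\Phi(\hat a,b)=(1-\alpha)\Phi(a,b)+\alpha\Phi(a',b')-\alpha d\ln(b/a)+\rho_k.$$

Since $\mathbf Ed=0$, it suffices to show that $\mathbf E\sum_k\rho_k\le116\alpha^2LG$.

If $\alpha b'\le b$, then $b''=b-\alpha d/(1-\alpha)$ is nonnegative and $b=(1-\alpha)b''+\alpha b'$. Joint convexity gives $\Phi(\hat a,b)\le(1-\alpha)\Phi(a,b'')+\alpha\Phi(a',b')$. Moreover,

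$$\Phi(a,b'')=\Phi(a,b)+(b''-b)\ln(b/a)+\Phi(b,b''),\qquad \Phi(b,b'')\le(b''-b)^2/b.$$

Hence

$$\rho_k\le2\alpha^2d^2/b\qquad\text{if }\alpha b'\le b. \tag{11}$$

In the other case, expanding the definition gives

$$\rho_k=b\ln\frac b{\hat a}+(\alpha b'-b)\ln\frac ba+\alpha b'\ln\frac{a'}{b'}+\alpha d\le2\alpha Lb'\qquad\text{if }\alpha b'>b. \tag{12}$$

Consider first the indices with $b'\le3b$. For these, (11) applies, and the integral form of $\Phi$ gives $\Phi(b,b')\ge d^2/(6b)$. By Lemma 2, they contribute at most $12\alpha^2LG$ in expectation.

For the remaining indices, let $j=A-u^*(0,\xi)$ be the backlog that the optimal rule leaves when it starts empty. By (10), $\mathbf EV^*(j)\le\tilde\beta$. Optimality gives $\tilde c(A-j)\le m^*(j+1)$. So, by (4) and Lemma 1(c),

$$w^*(k+A)\le m^*(k+j)\le b+m^*(j).$$

As $\lambda\le b$, we have $b'\le2b+m^*(j)$. Thus $b'>3b$ forces $b<m^*(j)$, and hence

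$$k<j,\qquad b'\le3m^*(j),\qquad 0<d\le2m^*(j).$$

Subadditivity also gives $m^*(j)/b\le\min\{2j/k,R\}$.

Among these indices, those covered by (11) contribute at most

$$8\alpha^2m^*(j)\int_0^j\min\{2j/x,R\}\,dx\le16\alpha^2L\,j\,m^*(j).$$

Those covered by (12) satisfy $b<3\alpha m^*(j)\le6\alpha jb/k$, so that $k<6\alpha j$. Each contributes at most $6\alpha Lm^*(j)$, for a total of at most $36\alpha^2Lj\,m^*(j)$.

Finally, subadditivity gives

$$2V^*(j)=\sum_{i=1}^j\big[m^*(i)+m^*(j+1-i)\big]\ge j\,m^*(j).$$

So the indices with $b'>3b$ contribute at most $104\alpha^2L\tilde\beta$ in expectation. ■

We now compute what a merge dissipates. Let $n_m(s)$, $n_*(s)$ and $n_c(s)$ count the entries that are at most $s$ in $m$, in the truncated $m^*$, and in a list $c$. Define

$$\varphi(s,t)=\begin{cases}\min\{(n_m(s)-n_*(t))^+,\ n_c(t)-n_c(s)\},&s<t,\\[2pt] \min\{(n_*(t)-n_m(s))^+,\ n_c(s)-n_c(t)\},&s>t,\end{cases}$$

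$$D(m,c)=\int_0^\infty\!\!\int_0^\infty\varphi(s,t)\,dt\,\frac{ds}s\ \ge0.$$

*Lemma 4:* For every $m\in\mathcal M$ and every input $\xi=(A,\tilde c)$,

$$\sum_{k=1}^B\Phi\big((S_\xi m)(k),(S_\xi m^*)(k)\big)\le(1-1/R)\big(F(m)-D(m,\tilde c)\big).$$

*Proof:* The number $\Phi(a,b)$ is the measure, under $dt\,ds/s$, of the set on which $a\le s<t<b$ or $b\le t<s<a$. Both tables are sorted, so

$$F(m)=\iint_{s<t}(n_m(s)-n_*(t))^+\,dt\,\frac{ds}s+\iint_{s>t}(n_*(t)-n_m(s))^+\,dt\,\frac{ds}s.$$

Merging with $\tilde c$ adds $n_{\tilde c}$ to both counting functions. For $g\ge0$ we have $x^+-(x-g)^+=\min\{x^+,g\}$. Therefore

$$\sum_{i=1}^{B+M}\Phi(w(i),w^*(i))=F(m)-D(m,\tilde c).$$

Keep only the terms $i=A+1,\dots,A+B$. Adding $\lambda$ to both arguments of such a term replaces $1/s$ by $1/(s+\lambda)$ in its integral form. On the range of integration $s+\lambda\le\lambda R$, so $s/(s+\lambda)\le1-1/R$. ■

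Combining Lemmas 3 and 4,

$$\mathbf EF\big((1-\alpha)m+\alpha S_\xi m\big)\le\Big(1-\frac\alpha R\Big)F(m)-\frac\alpha2\,\mathbf ED(m,\tilde c)+116\,\alpha^2LG. \tag{13}$$

It remains to charge the scheduler's mistakes to $D$.

*Lemma 5:* Let $m\in\mathcal M$, $0\le y\le B$ and $q=y+A$. Let $u$ be the action chosen in step 2 of Algorithm 1, and let

$$r=\tilde P(u)+V^*(q-u)-\min_{u'}\,[\tilde P(u')+V^*(q-u')].$$

Then

$$\mathbf Er\le\frac5\gamma\,\mathbf ED(m,\tilde c)+4\gamma\,\mathbf E\tilde P(u)+\gamma\lambda M.$$

*Proof:* Condition on the undithered input $(A,c)$. For $|z|\le J$, let $c^z=e^{\gamma(z-J)}c$, and let $u_z$ and $r_z$ be the values of $u$ and $r$ when $\tilde c=c^z$. Put

$$D_z=D(m,c^z),\qquad E_z=\sum_{v\le u_z}c^z(v).$$

Below, $v$ ranges over $1,\dots,\min\{q,M\}$, and $h(v)=m^*(q+1-v)$. The increments $c^z(v)-h(v)$ of the optimal objective are nondecreasing in $v$. Hence

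$$r_z=\sum_{v>u_z}(h(v)-c^z(v))^++\sum_{v\le u_z}(c^z(v)-h(v))^+. \tag{14}$$

We claim that

$$\sum_{v>u_z}(h(v)-c^{z+1}(v))^+\le D_{z+1}/\gamma\qquad(z<J), \tag{15}$$

$$\sum_{v\le u_z}(c^{z-1}(v)-h(v))^+\le D_{z-1}/\gamma\qquad(z>-J). \tag{16}$$

Let $y'=q-u_z$. If the sum in (15) is nonempty, then $u_z+1$ was feasible, so $c^z(u_z+1)\ge m(y')$. Fix $s$ with $m(y')<s<e^\gamma m(y')$. Then $n_m(s)\ge y'$ and $n_{c^{z+1}}(s)\le u_z$. The sum equals

$$\int_0^\infty\#\{v>u_z:\ c^{z+1}(v)\le t<h(v)\}\,dt.$$

The count vanishes for $t\le s$. For $t>s$ it is at most $(y'-n_*(t))^+$ and at most $(n_{c^{z+1}}(t)-u_z)^+$. It is therefore at most $\varphi(s,t)$ for the list $c^{z+1}$. The allowed values of $s$ have measure $\gamma$ under $ds/s$, so integrating over them proves (15).

If the sum in (16) is positive, then $u_z\ge1$ and $y'<B$, because $m^*(k)\ge\bar p$ for $k\ge B$. So $u_z-1$ was feasible, and $c^z(u_z)\le m(y'+1)$. Fix $s$ with $e^{-\gamma}m(y'+1)<s<m(y'+1)$. Then $n_m(s)\le y'$ and $n_{c^{z-1}}(s)\ge u_z$. The sum equals

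$$\int_0^\infty\#\{v\le u_z:\ h(v)\le t<c^{z-1}(v)\}\,dt.$$

The count vanishes for $t\ge\min\{s,\bar p\}$. Otherwise it is at most $(n_*(t)-y')^+$ and at most $(u_z-n_{c^{z-1}}(t))^+$. It is therefore at most $\varphi(s,t)$ for the list $c^{z-1}$. Integrating over $s$ proves (16).

Now let $|z|<J$. We bound the terms of (14) in three groups.

- The terms of the first sum with $v>u_{z-1}$ total at most $D_z/\gamma$, by (15) at $z-1$.
- Each other term of the first sum exceeds the corresponding term of (15) by at most $(e^\gamma-1)c^z(v)=e^\gamma(e^\gamma-1)c^{z-1}(v)$.
- Each term of the second sum exceeds the corresponding term of (16) by at most $\gamma c^z(v)$.

Consequently

$$r_z\le\frac{D_{z-1}+D_z+D_{z+1}}\gamma+e^\gamma(e^\gamma-1)E_{z-1}+\gamma E_z.$$

Adjacent values of the dither have probabilities within a factor of two, and $2e^\gamma(e^\gamma-1)+\gamma\le4\gamma$ for $\gamma\le1/8$. Averaging over $|z|<J$ gives the first two terms of the lemma.

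The event $|z|=J$ has probability at most $2^{-J}\le\gamma/R$, and (14) always gives $r_z\le\lambda RM$. This yields the last term. ■

Define

$$\Psi(y,m)=V^*(y)+\kappa F(m),\qquad\kappa=\frac{10}{\alpha\gamma}.$$

Add $\kappa$ times (13) to the inequality obtained from (10) and Lemma 5. The terms in $D$ cancel, and the dithered power is left with coefficient $1-4\gamma$. Also $\tilde P_n\ge e^{-2\gamma J}P_n$ and $(1-4\gamma)e^{-2\gamma J}\ge1-7\varepsilon$.

Let $\mathcal F_{n-1}$ be the history before slot $n$. For a slot that uses the multiplier $\lambda$, we obtain

$$\mathbf E\big[(1-7\varepsilon)P_n(U_n)+\lambda Y_{n-1}+\Psi(Y_n,m_n)\mid\mathcal F_{n-1}\big]\le\Psi(Y_{n-1},m_{n-1})+\beta(\lambda)+1161\,\varepsilon G. \tag{17}$$

*Proof of Theorem 1:* Write $F_n=F(m_n)$ and $\Psi_n=\Psi(Y_n,m_n)$. Each term of $F_0$ is at most $\lambda RL$, so $F_0\le\lambda MR^2L$. By (13),

$$\mathbf EF_n\le e^{-\alpha n/R}\lambda MR^2L+116\,\alpha RLG.$$

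Let $n_1=\lceil RL/\alpha\rceil$. Since $e^{-L}=\alpha/R$, for $n\ge n_1$ we get

$$\kappa\,\mathbf EF_n\le f:=1170\,\varepsilon GR/\alpha.$$

For $y\le B$ we have $\lambda y\ge V^*(y)/R$. So for $n>n_1$, (17) gives

$$\mathbf E\Psi_n\le(1-1/R)\,\mathbf E\Psi_{n-1}+f/R+147\,G.$$

Also $\mathbf E\Psi_{n_1}\le\lambda MR^2+f$ and $(1-1/R)^{n_1}\le1/R$. Hence for $n\ge2n_1$, using $\varepsilon\ge\alpha$,

$$\mathbf E\Psi_n\le f+148\,RG\le1318\,\varepsilon GR/\alpha.$$

The hypothesis $n\ge7HL/\alpha$ implies $n\ge2n_1$. Sum (17) over slots $n+1,\dots,n+T$, and use $\Psi\ge0$ and $T\ge R/(3\alpha)$. The left side of (9) is then at most $(\beta+5115\,\varepsilon G)/(1-7\varepsilon)$. As $\varepsilon\le1/8$, this proves (9). ■

*Proof of Theorem 2:* The function $\Psi$ now depends on $\lambda$. By Lemma 1(d), $m^*_\lambda(k)$ is $R$-Lipschitz in $\lambda$ for $k\le B$. On the range of the tables, $|\partial\Phi/\partial b|=|\ln(b/a)|\le L$. Step 4 moves $\lambda$ by at most $\eta(B+\delta)$, so it changes $\Psi$ by at most $BR(1+\kappa L)(B+\delta)\eta$.

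For $C\ge1161$, (3) and the definition of $\delta_\varepsilon$ give

$$\beta(\lambda)+1161\,\varepsilon G\le(1+1161\,\varepsilon)P^*(\delta_\varepsilon)+\lambda\delta.$$

For any $\mu\in[\lambda^-,\lambda^+]$, expanding $(\lambda_n-\mu)^2$ gives the standard projected gradient bound [18]:

$$\sum_{n=1}^T(\mu-\lambda_{n-1})(Y_{n-1}-\delta)\le\frac{(\lambda^+)^2}{2\eta}+\frac{\eta T(B+\delta)^2}2.$$

Sum (17), with $\lambda=\lambda_{n-1}$ in slot $n$, and use these three facts. Since $\Psi$ is bounded,

$$(1-7\varepsilon)\bar P_T+\mu(\bar Y_T-\delta)\le(1+1161\,\varepsilon)P^*(\delta_\varepsilon)+K'\eta+O(1/T),$$

where $K'$ depends only on the parameters listed for $K$.

Taking $\mu=\lambda^-$ gives the power bound. Sending each packet on arrival shows that $P^*(\delta_\varepsilon)\le\bar pM/2$. Taking $\mu=\lambda^+$ then gives the backlog bound. ■

Theorems 3 and 4 use one family of input laws, indexed by $\theta\in[1/2,3/2]$. Each slot is of one of three kinds.

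| Kind | Probability | $A$ | $c$ |
|---|---|---|---|
| arrival | $1/H$ | $1$ | $(\bar p,\bar p)$ |
| free | $\theta/H$ | $0$ | $(0,\bar p)$ |
| idle | $1-(1+\theta)/H$ | $0$ | $(\bar p,\bar p)$ |

Every departure costs $\bar p=\lambda H$, except for one packet in a free slot that finds the queue nonempty. By (1), every causal scheduler satisfies

$$\mathbf E[P_n(U_n)+\lambda Y_{n-1}]\ge\lambda+\lambda(1-\theta)\Pr(Y_{n-1}\ge1)+\lambda\mathbf E(Y_{n-1}-1)^++\bar p\,\mathbf E(Y_{n-1}-Y_n). \tag{18}$$

Sending each packet on arrival shows that $\beta\le\lambda$.

*Proof of Theorem 3:* Let $W$ be the number of $n\in\{T,\dots,2T-1\}$ with $Y_n\ge1$. For $1\le i\le H$ we have $\mathbf EY_{2T}\le2+\mathbf E(Y_{2T-i}-1)^+$. Summing over $i$ gives

$$\bar p\,\mathbf EY_{2T}\le2\lambda H+\lambda\sum_{n=T}^{2T-1}\mathbf E(Y_n-1)^+.$$

By (18), the expected total cost of slots $T+1,\dots,2T$ is therefore at least

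$$\lambda T+\lambda(1-\theta)\,\mathbf E_\theta W-2\lambda H.$$

Take $\theta=1\pm\Delta$ with $\Delta=\sqrt{H/T}/20$, and write $\mathbf E_\pm$ for the two expectations. For $\theta=1+\Delta$, consider the policy that keeps one packet for the next free slot and sends all others at once. It attains equality in (18), and it is nonempty a fraction $1/(1+\theta)\ge2/5$ of the time. So $\beta\le\lambda(1-2\Delta/5)$ under this law.

The two expected total costs, each less its own $T\beta$, thus add up to at least

$$\lambda\Delta\big(2T/5-\mathbf E_+W+\mathbf E_-W\big)-4\lambda H.$$

The relative entropy between the two one-slot laws is at most their $\chi^2$ divergence. This is at most $(2\Delta/H)^2(2H+8/3)\le11\Delta^2/H$. By Pinsker's inequality, the laws of the first $2T$ inputs are within total variation distance $\sqrt{11}/20<1/5$. Hence $\mathbf E_+W-\mathbf E_-W\le T/5$.

The displayed sum is therefore at least $\lambda\sqrt{HT}/100-4\lambda H\ge\lambda\sqrt{HT}/200$. Under one of the two laws, the average excess cost is at least $\lambda\sqrt{H/T}/400$. The claim follows because $\beta+\lambda M\le3\lambda$. ■

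*Proof of Theorem 4:* Take $\theta=1/2$ and follow the quantity $x=\bar p-m(1)$. By (6), $m(1)\le\bar p+\lambda$ at all times. Just after a free slot, therefore, $x\ge\alpha\bar p-\lambda\ge\alpha\bar p/2$. While $x>0$, an idle slot changes $x$ to $x-\alpha\lambda$, and an arrival slot changes it to at least $(1-\alpha)x-\alpha\lambda$.

Consider the following pattern: a free slot, then $H/16$ slots of which one is an arrival and the others are idle, then $H/16$ idle slots. From the end of the free slot to the end of the pattern,

$$x\ge\alpha\bar p/4-\alpha\lambda H/8>0.$$

During this time the scheduler never sends its last packet. So the queue is nonempty after each of the final $H/16$ slots.

The pattern starts at a given slot with probability at least

$$\frac1{2H}\cdot\frac1{16}\cdot\Big(1-\frac3{16}\Big)\ge\frac1{40H},$$

and distinct occurrences do not overlap. The long-run expected fraction of nonempty slots is thus at least $1/640$. Since $Y_n\le B$, averaging (18) gives a cost of at least $\lambda+\lambda/1280$. ■
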